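\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\zer}{zer}

\title{\textbf{A closed-form proof of the sharp step-size constant for reflection splittings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
Shehu \cite{Sh} recently showed that the step-size bound $\tfrac1{2L}$ of the
forward-reflected-backward method cannot be enlarged. His example is $A=B=LJ$,
with $J$ a quarter turn of the plane, and his proof follows a characteristic
root across the unit circle. We replace that analysis by completing a square:
for $\lambda\ge\tfrac1{2L}$ the reciprocals of the two roots have squared moduli
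$3\pm\sqrt{8-(\lambda L)^{-2}}$. The theorem can be read off from this formula,
together with the exact rate of divergence. The same computation gives the
threshold for $A=\gamma J$, $B=J$. As an independent complement, we prove that
the reflected--forward--backward method of Cevher and V\~u converges for all
$\lambda<\tfrac1{2L}$ even when $B$ is nonlinear, so that the constant is exact
for both methods.
\end{abstract}

\section{Result}
We seek a zero of $A+B$ in a real Hilbert space $\mathcal H$. The standing
assumptions are that $A\colon\mathcal H\rightrightarrows\mathcal H$ is maximally
monotone, that $B\colon\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz,
and that a zero exists. Write $J_{\lambda A}=(I+\lambda A)^{-1}$. Malitsky and
Tam proved that their \emph{forward-reflected-backward} (FRB) iteration
\begin{equation}\label{eq:frb}
x_{k+1}=J_{\lambda A}\bigl(x_k-2\lambda B(x_k)+\lambda B(x_{k-1})\bigr)
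\end{equation}
converges weakly to a zero for all $x_0,x_{-1}\in\mathcal H$ and all
$0<\lambda<\tfrac1{2L}$ \cite[Corollary~2.6]{MT}. The
\emph{reflected--forward--backward} (RFB) iteration
\begin{equation}\label{eq:rfb}
x_{k+1}=J_{\lambda A}\bigl(x_k-\lambda B(2x_k-x_{k-1})\bigr)
\end{equation}
was shown to converge for $0<\lambda<(\sqrt2-1)/L$ by Malitsky \cite{M15} when
$A$ is a normal cone, and by Cevher and V\~u \cite{CV} in general. For linear
$B$ the two iterations are the same.

The theorem below is the main result of Shehu \cite[Theorem~1]{Sh}, with the
rate and the meaning of ``generic'' made explicit. The example is his; our
contribution is the proof.

\begin{theorem}[sharpness, with the exact rate]\label{thm:main}
Let $L>0$ and $A=B=LJ$ on $\R^2$, where $J(u,v)=(-v,u)$. This pair satisfies the
standing assumptions, with $\zer(A+B)=\{0\}$. For $\lambda\ge\tfrac1{2L}$ put
\[
\rho=\Bigl(3-\sqrt{8-(\lambda L)^{-2}}\Bigr)^{-1/2},
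\]
so that $\rho=1$ if $\lambda=\tfrac1{2L}$ and $\rho>1$ if $\lambda>\tfrac1{2L}$.
For all $(x_0,x_{-1})$ outside a two-dimensional subspace of $\R^2\times\R^2$,
the iterates of \eqref{eq:frb} and \eqref{eq:rfb} satisfy
\[
\lim_{k\to\infty}\|x_k\|/\rho^{k}\in(0,\infty).
\]
Thus they do not tend to the solution if $\lambda\ge\tfrac1{2L}$, and they
diverge geometrically if $\lambda>\tfrac1{2L}$. In particular, neither method
admits a uniform step-size bound larger than $\tfrac1{2L}$, and the bound of
Malitsky and Tam is exact.
\end{theorem}

\begin{proof}
The map $J$ is a linear isometry with $\inner{Jx}{x}=0$. Hence $LJ$ is
$L$-Lipschitz, monotone and, being continuous, maximally monotone, and $A+B=2LJ$
vanishes only at $0$.

On $\R^2=\mathbb C$ we have $Jx=ix$, and both methods read
$(1+i\lambda L)x_{k+1}=(1-2i\lambda L)x_k+i\lambda Lx_{k-1}$. Put
$s=1/(2\lambda L)\in(0,1]$ and divide by $i\lambda L$ to get
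\[
x_{k-1}-2(1+is)\,x_k+(2is-1)\,x_{k+1}=0 .
\]
The sequence $z^{-k}$ solves this recursion when $z^2-2(1+is)z+2is-1=0$, that
is, when
\begin{equation}\label{eq:square}
(z-1-is)^2=2-s^2 .
\end{equation}
The right side is real and positive. With $q=\sqrt{2-s^2}$, the two roots and
their moduli are therefore
\[
z_\pm=1\pm q+is,\qquad |z_\pm|^2=(1\pm q)^2+s^2=3\pm2q .
\]
In particular $|z_+|>|z_-|=1/\rho$. Matching the initial data gives
\[
x_k=\alpha z_-^{-k}+\beta z_+^{-k},\qquad
\alpha=\frac{z_+x_0-x_{-1}}{2q},\quad \beta=x_0-\alpha .
\]
So $|x_k|/\rho^k\to|\alpha|$, and $\alpha\ne0$ outside the subspace
$x_{-1}=z_+x_0$.
\end{proof}

The same square also yields \cite[Theorem~2]{Sh}, where $\gamma\ge0$.

\begin{theorem}[threshold for unequal rotations]\label{thm:curve}
Let $A=\gamma J$ and $B=J$ with $\gamma\in\R\setminus\{-1\}$. Put
$\lambda^\star=\bigl((1+\gamma)(3-\gamma)\bigr)^{-1/2}$ if $-1<\gamma<3$, and
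$\lambda^\star=+\infty$ otherwise. For $0<\lambda<\lambda^\star$ the iterates of
\eqref{eq:frb} and \eqref{eq:rfb} tend to $0$ from all initial data. For initial
data outside a two-dimensional subspace, they do not tend to $0$ if
$\lambda=\lambda^\star$, and they diverge geometrically if
$\lambda>\lambda^\star$.
\end{theorem}

\begin{proof}
With $s=1/(2\lambda)$ the recursion is
$x_{k-1}-2(1+is)x_k+(2is-\gamma)x_{k+1}=0$, and \eqref{eq:square} becomes
\[
(z-1-is)^2=1+\gamma-s^2 .
\]
Note that $\lambda<\lambda^\star$, $\lambda=\lambda^\star$ or
$\lambda>\lambda^\star$ according as
\[
D:=\lambda^{-2}-(1+\gamma)(3-\gamma)=(1+\gamma)^2-4(1+\gamma-s^2)
\]
is positive, zero or negative.

If $1+\gamma\le s^2$, then $D>0$ and both roots have real part $1$. Neither root
equals $1$, because $\gamma\ne-1$. So both have modulus greater than $1$, and
$x_k\to0$ (also when the root is double).

Otherwise let $q=\sqrt{1+\gamma-s^2}>0$. The roots are $z_\pm=1\pm q+is$, and
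$|z_\pm|^2-1=(1+\gamma)\pm2q$. Since $1+\gamma>0$, we have $|z_+|>1$, while
$|z_-|^2-1$ has the sign of $(1+\gamma)^2-4q^2=D$. The formula for $x_k$ in the
previous proof applies unchanged and gives all three claims.
\end{proof}

\begin{remark}[comparison]\label{rem:comparison}
(i) The proof in \cite{Sh} solves a real system for the step sizes at which a
root $r=1/z$ has modulus one, computes the roots there, finds the direction of
crossing by implicit differentiation, and continues the root to larger steps.
None of these four steps is needed above. In the variables $z$ and $s$ the
equation is monic with real discriminant, so a single formula covers the whole
range $\lambda\ge\tfrac1{2L}$.
(ii) Since $z_+\ne1$, the usual initialization $x_{-1}=x_0\ne0$ is never
exceptional in Theorem~\ref{thm:main}.
(iii) Computing characteristic roots on a rotation is a standard device. For
$A=0$, explicit roots appear in \cite[Remark~2.8]{MT} and
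\cite[Example~4.3]{S}, and the exact range of stable steps on bilinear games is
found in \cite{AP}. A related iteration with $A=0$ is treated by the
Schur--Cohn test in \cite[Example~2.5]{STV}. We do not revisit the phase diagram
of \cite{Sh} for $A=aI+\gamma J$.
\end{remark}

\section{The point-reflected method}

Theorem~\ref{thm:main} limits the step of both methods, but the convergence
theorem of \cite{MT} applies to \eqref{eq:rfb} only when $B$ is affine. For
nonlinear $B$, the results of \cite{CV} and \cite{Sh} leave the interval
$(\sqrt2-1)/L\le\lambda<1/(2L)$ undecided. The following theorem, which is not
used in Section~1, settles it.

\begin{theorem}[convergence of RFB up to the sharp constant]\label{thm:rfb}
Under the standing assumptions, for all $x_0,x_{-1}\in\mathcal H$ and
$0<\lambda<\tfrac1{2L}$, the iterates of \eqref{eq:rfb} converge weakly to a
zero of $A+B$. Hence $\tfrac1{2L}$ is the exact uniform constant for RFB as
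well.
\end{theorem}

\begin{proof}
Fix $x_\star\in\zer(A+B)$ and translate the variable so that $x_\star=0$. Put
$t=\lambda L<\tfrac12$ and, for $k\ge0$,
\[
y_k=2x_k-x_{k-1},\qquad b_k=\lambda\bigl(B(y_k)-B(0)\bigr),\qquad
a_{k+1}=x_k-x_{k+1}-b_k .
\]
Monotonicity of $B$ gives $\inner{b_k}{y_k}\ge0$. From now on let $k\ge1$. By
\eqref{eq:rfb}, $a_k\in\lambda(A(x_k)+B(0))$, and also
$0\in\lambda(A(0)+B(0))$. Monotonicity of $A$ therefore gives
$p_k:=\inner{a_k}{x_k}\ge0$ and
\begin{equation}\label{eq:key}
\begin{aligned}
\inner{2a_{k+1}-a_k}{y_{k+1}}
&=2p_{k+1}-p_k+2\inner{a_{k+1}-a_k}{x_{k+1}-x_k}\\
&\ge 2p_{k+1}-p_k .
\end{aligned}
\end{equation}
Let $d_k=y_k-y_{k-1}$ and $e_k=b_k-b_{k-1}$, so that $\|e_k\|\le t\|d_k\|$.
Doubling $x_{k+1}-x_k=-a_{k+1}-b_k$ and subtracting the same relation at index
$k-1$, we obtain
\[
d_{k+1}=-(2a_{k+1}-a_k)-b_{k+1}+e_{k+1}-e_k .
\]
Take the inner product with $2y_{k+1}$, and use \eqref{eq:key} and
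$\inner{b_{k+1}}{y_{k+1}}\ge0$:
\begin{align*}
\|y_{k+1}\|^2-\|y_k\|^2+\|d_{k+1}\|^2
&\le 2p_k-4p_{k+1}+2\inner{e_{k+1}}{y_{k+1}}\\
&\quad-2\inner{e_k}{y_k}-2\inner{e_k}{d_{k+1}} .
\end{align*}
The last term is at most $t\|d_k\|^2+t\|d_{k+1}\|^2$. Consequently
\[
\Phi_k:=\|y_k\|^2-2\inner{e_k}{y_k}+t\|d_k\|^2+2p_k
\]
satisfies
\[
\Phi_{k+1}+(1-2t)\|d_{k+1}\|^2+2p_{k+1}\le\Phi_k .
\]
Moreover $\Phi_k\ge(1-t)\|y_k\|^2$, because
$2\inner{e_k}{y_k}\le t\|d_k\|^2+t\|y_k\|^2$. So $\Phi_k$ converges, $(y_k)$ is
bounded, and $d_k$, $e_k$, $p_k$ tend to $0$. It follows that $\|y_k\|$
converges. The identity $2(x_{k+1}-x_k)=(x_k-x_{k-1})+d_{k+1}$ now shows that
$y_k-x_k=x_k-x_{k-1}\to0$. Undoing the translation, $\|x_k-x_\star\|$ converges
for every zero $x_\star$, and
\[
(A+B)(x_{k+1})\ni\lambda^{-1}(x_k-x_{k+1})+B(x_{k+1})-B(y_k)\longrightarrow0 .
\]

We finish with standard facts from \cite{BC}. The sum of a maximally monotone
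operator and an everywhere defined continuous monotone one is maximally
monotone, and the graph of a maximally monotone operator is sequentially closed
in the weak$\times$strong topology. So every weak sequential cluster point of
$(x_k)$ is a zero of $A+B$. Opial's lemma states that a sequence converges
weakly to a point of a nonempty set if its distance to each point of the set
converges and all its weak sequential cluster points lie in the set. Applied to
$\zer(A+B)$, it gives the convergence. Exactness follows from
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[sources]\label{rem:sources}
(i) For $A=0$, Malitsky and Tam observed that the reflected points $y_k$ obey
\eqref{eq:frb} \cite[Remark~2.1(c)]{MT}. Apart from the term $2p_k$, the
function $\Phi_k$ and its estimate are those of \cite[Lemma~2.4]{MT}, and the
closing weak-convergence argument is also theirs.
(ii) The idea of comparing the backward steps at consecutive iterates goes back
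to \cite{M15}. The ingredient added here is \eqref{eq:key}, which shows that the
error caused by $A\ne0$ telescopes. We are not aware of an earlier proof of
Theorem~\ref{thm:rfb} for nonlinear $B$ and general $A$.
\end{remark}

\end{document}
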